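# INFIMAL CONVOLUTION AND MINIMAL TIME PROJECTION: A MIDPOINT PROOF OF THE LIPSCHITZ PROPERTY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a proper lower semicontinuous $\gamma$-semiconvex function on a Hilbert space, $L$-Lipschitz on its domain with $L\le 1/2$. Ivanov and Thibault proved that $f+\|x-\cdot\|$ has a unique minimizer when $2\gamma\operatorname{dist}(x,\operatorname{dom}f)<\frac{1-L}{1+L}$, and that within this region, away from the domain, the minimizer is locally $16$-Lipschitz in $x$. We derive both assertions from one elementary inequality, and obtain the constant $13$ globally on the whole region. For every $L<1$ the same inequality gives single valuedness when $\gamma\operatorname{dist}(x,\operatorname{dom}f)<(1-L^2)^{3/2}$, a bound which cannot be increased if $L>0$. Two Banach space theorems of the same authors are also given short proofs.

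**Key words.** minimal time projection, infimal convolution, semiconvex function, parallelogram law, Legendre–Fenchel conjugate

**AMS subject classifications.** Primary, 49J52; Secondary, 46N10, 49K40

## 1. Introduction

Let $X$ be a real Banach space, $G\subset X$ a closed bounded convex set with $0\in\operatorname{int}G$, and $f:X\to\mathbb R\cup\{+\infty\}$ a proper lower semicontinuous (lsc) function. A point starts at $x$, moves with velocity in $-G$, and pays the elapsed time plus the value of $f$ where it stops. If $\rho_G$ is the Minkowski functional of $G$, the optimal cost and the set of optimal endpoints are

$$
T_f(x):=\inf_{y\in X}\big(f(y)+\rho_G(x-y)\big),\qquad
\Pi_f(x):=\operatorname{Argmin}\big(f+\rho_G(x-\cdot)\big).
$$

The mapping $\Pi_f$ is called the *minimal time projection*.

Our main subject is Theorem 5.2 of Ivanov and Thibault [9], in which $X$ is a Hilbert space, $G$ is its unit ball, and $f$ is semiconvex and Lipschitz on its domain with constant at most $1/2$. The theorem states that $\Pi_f$ is single-valued on an explicit neighborhood of $\operatorname{dom}f$, and locally $16$-Lipschitz on the part of that neighborhood outside $\operatorname{cl}(\operatorname{dom}f)$.

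In [9], single valuedness rests on a diameter estimate imported from [8]. The Lipschitz property is then proved separately and by contradiction, using a localization, an angle estimate, and second order expansions of square roots with numerical control of the remainders. We replace all of this, including the imported estimate, with one inequality. Its proof uses the triangle inequality, $2ab\le a^2+b^2$, and the expansion of a squared norm.

The paper is arranged as follows. Section 2 reviews related work, fixes the assumptions, and records a bound on approximate minimizers. Section 3 completes the proof of the main theorem. The last two sections are complements on which that proof does not depend. Section 4 finds the optimal size of the neighborhood. Section 5 treats the nonemptiness theorem and the conjugate formula of [9], under their differentiability assumptions.

## 2. Preliminaries

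When $f$ is the indicator function of a closed set, well-posedness of the problem was studied by Colombo, Goncharov, and Mordukhovich [3], and regularity of the projection by Goncharov and Pereira [4]. Pereira and Goncharov [10] treated related marginal functions in Hilbert spaces. Ivanov [6] characterized weak convexity through well-posedness of infimal convolutions with uniformly convex kernels. General target functions are the subject of [7, 8, 9]. We know of no proof of [9, Theorem 5.2] other than the original one.

Several ingredients below are borrowed. Testing two minimizers against their midpoint comes from the classical proof of the Hilbert projection theorem, and it is also done in [9, (5.11)]. Bounding a norm by a quadratic through $2ab\le a^2+b^2$ is familiar from the scaled lasso [11]. Our inequality resembles the Lipschitz estimate for projections onto proximally smooth sets [2, Theorem 4.8]; see also [5, Lemma 2.20]. The point here is to apply the quadratic bound to the *sum* of the two distances to the midpoint. This eliminates the square roots and allows exact and approximate minimizers to be treated together.

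Until the end of section 4, $X$ is a Hilbert space and $G$ is its closed unit ball, so $\rho_G=\|\cdot\|$. We write $D:=\operatorname{dom}f$ and $d(x):=\operatorname{dist}(x,D)$. We assume, for some $L\in[0,1)$ and $\gamma\ge0$, that

$$
f\text{ is $L$-Lipschitz on }D\quad\text{and}\quad f+\tfrac\gamma2\|\cdot\|^2\text{ is convex}. \tag{2.1}
$$

Then $D$ is convex, $d$ is convex and continuous, and

$$
2f\Big(\frac{y_1+y_2}2\Big)\le f(y_1)+f(y_2)+\frac\gamma4\|y_1-y_2\|^2\qquad\forall y_1,y_2\in D. \tag{2.2}
$$

For $\varepsilon\ge0$ put

$$
\Pi_f(x,\varepsilon):=\{y\in D:\ f(y)+\|x-y\|\le T_f(x)+\varepsilon\}.
$$

For all $y,z\in D$ the Lipschitz property gives

$$
f(y)+\|x-y\|\ge f(z)-L\|x-z\|+(1-L)\|x-y\|.
$$

Hence $T_f(x)$ is finite. The sets $\Pi_f(x,\varepsilon)$, $\varepsilon>0$, are therefore nonempty, closed, and nested, with intersection $\Pi_f(x,0)=\Pi_f(x)$. If $y\in\Pi_f(x,\varepsilon)$, the left side of the last display is at most $f(z)+\|x-z\|+\varepsilon$. Taking the infimum over $z$, we get

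$$
(1-L)\|x-y\|\le(1+L)\,d(x)+\varepsilon\qquad\forall y\in\Pi_f(x,\varepsilon). \tag{2.3}
$$

## 3. Single valuedness and Lipschitz property of the minimal time projection

The following lemma compares approximate minimizers at two arbitrary points.

**Lemma 3.1.** *Assume* (2.1). *Let $\varepsilon\ge0$, $x_i\in X$, and $y_i\in\Pi_f(x_i,\varepsilon)$, $i=1,2$. Put*

$$
w:=y_1-y_2,\qquad s:=\|x_1-y_1\|+\|x_2-y_2\|,\qquad \eta:=\|x_1-x_2\|+\varepsilon .
$$

*Then*

$$
\Big(1-L^2-\frac{\gamma s}2\Big)\|w\|^2\le\eta^2+2(1+L)\,\eta\,\|w\|+4s\varepsilon. \tag{3.1}
$$

*Proof.* Let $m:=(y_1+y_2)/2$, $r_i:=\|x_i-y_i\|$, and $a_i:=\|x_i-m\|$.

Comparing $y_1$ with $y_2$ gives $f(y_1)+r_1\le f(y_2)+\|x_1-y_2\|+\varepsilon\le f(y_2)+r_2+\eta$. By symmetry and the Lipschitz property,

$$
|r_1-r_2|\le L\|w\|+\eta. \tag{3.2}
$$

Comparing $y_i$ with $m$ gives $f(y_i)+r_i\le f(m)+a_i+\varepsilon$. Adding these two inequalities and using (2.2), we obtain

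$$
s\le a_1+a_2+\frac\gamma4\|w\|^2+2\varepsilon. \tag{3.3}
$$

Since $x_1-m=(x_1-y_1)+w/2$ and $x_2-m=(x_2-y_2)-w/2$, we have

$$
a_1^2+a_2^2=r_1^2+r_2^2+\langle x_1-x_2,w\rangle-\tfrac12\|w\|^2 .
$$

As $2(r_1^2+r_2^2)=s^2+(r_1-r_2)^2$, it follows that

$$
2s(a_1+a_2)\le s^2+2(a_1^2+a_2^2)\le 2s^2+(r_1-r_2)^2+2\eta\|w\|-\|w\|^2 .
$$

Multiply (3.3) by $2s$ and insert this bound. The terms $2s^2$ cancel, leaving

$$
\Big(1-\frac{\gamma s}2\Big)\|w\|^2\le(r_1-r_2)^2+2\eta\|w\|+4s\varepsilon .
$$

Together with (3.2), this is (3.1). ∎

We now prove the main theorem. It has the hypotheses of [9, Theorem 5.2] and contains both of its conclusions.

**Theorem 3.2.** *Let $X$ be a Hilbert space, $G$ its closed unit ball, and $f$ a proper lsc function satisfying* (2.1) *with $L\le1/2$. Consider the open convex set*

$$
U:=\Big\{x\in X:\ 2\gamma\operatorname{dist}(x,\operatorname{dom}f)<\frac{1-L}{1+L}\Big\}.
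$$

(a) *For every $x\in U$ the set $\Pi_f(x)$ is a singleton.*

(b) *For all $x_1,x_2\in U$ one has $\|\Pi_f(x_1)-\Pi_f(x_2)\|\le13\,\|x_1-x_2\|$.*

*Proof.* Fix $x_1,x_2\in U$ and keep the notation of Lemma 3.1. By (2.3), for all sufficiently small $\varepsilon\ge0$ and all $y_i\in\Pi_f(x_i,\varepsilon)$ we have $2\gamma\|x_i-y_i\|\le1$. Thus $\gamma s\le1$, and (3.1) gives

$$
\tfrac14\|w\|^2\le\eta^2+3\eta\|w\|+4s\varepsilon,
\qquad\text{that is,}\qquad
(\|w\|-6\eta)^2\le40\eta^2+16s\varepsilon .
$$

Since $6+\sqrt{40}<13$,

$$
\|y_1-y_2\|\le13\big(\|x_1-x_2\|+\varepsilon\big)+4\sqrt{s\varepsilon}. \tag{3.4}
$$

(a) Take $x_1=x_2=x$. By (2.3), $s$ stays bounded as $\varepsilon\downarrow0$, so (3.4) shows that $\operatorname{diam}\Pi_f(x,\varepsilon)\to0$. By Cantor's intersection theorem, $\Pi_f(x)$ consists of exactly one point.

(b) Take $\varepsilon=0$ in (3.4). ∎

## 4. On the optimal size of the neighborhood

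Lemma 3.1 is useful as long as $\gamma\|x_i-y_i\|<1-L^2$. To enlarge $U$ it therefore suffices to sharpen (2.3).

**Lemma 4.1.** *Assume* (2.1). *Let $x\in X$ and $R>d(x)/\sqrt{1-L^2}$. For all sufficiently small $\varepsilon\ge0$, every $y\in\Pi_f(x,\varepsilon)$ satisfies $\|x-y\|\le R$.*

*Proof.* Choose $t\in(0,1)$ such that $\kappa:=1-L^2/(1-t)$ satisfies $\kappa R^2>d(x)^2$. Let $y\in\Pi_f(x,\varepsilon)$ and $z\in D$, and put $r:=\|x-y\|$ and $q:=\|z-y\|$. Comparing $y$ with $y_t:=y+t(z-y)\in D$ gives $r-Ltq-\varepsilon\le\|x-y_t\|$. Hence

$$
2r(r-Ltq-\varepsilon)\le r^2+\|x-y_t\|^2=(2-t)r^2+t\|x-z\|^2-t(1-t)q^2 .
$$

Rearranging and dividing by $t$, we find

$$
\kappa r^2\le r^2-2Lqr+(1-t)q^2\le\|x-z\|^2+2r\varepsilon/t,
$$

where the first inequality comes from minimizing in $q$. Thus $\kappa r^2\le d(x)^2+2r\varepsilon/t$. By (2.3), $r$ stays bounded as $\varepsilon\downarrow0$, and the claim follows. ∎

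**Theorem 4.2.** *Let $X$ be a Hilbert space, $G$ its closed unit ball, and $f$ a proper lsc function satisfying* (2.1) *with $L<1$. For each $\theta\in[0,1)$, on the set*

$$
U_\theta:=\big\{x\in X:\ \gamma\operatorname{dist}(x,\operatorname{dom}f)\le\theta\,(1-L^2)^{3/2}\big\}
$$

*the mapping $\Pi_f$ is single-valued and Lipschitz continuous with constant $\dfrac{3+2L}{(1-\theta)(1-L^2)}$.*

*Proof.* Fix $x_1,x_2\in U_\theta$ and $\theta'\in(\theta,1)$. By Lemma 4.1, for small $\varepsilon\ge0$ all $y_i\in\Pi_f(x_i,\varepsilon)$ satisfy $\gamma\|x_i-y_i\|\le\theta'(1-L^2)$. With $c:=(1-\theta')(1-L^2)$, inequality (3.1) gives

$$
c\|w\|^2\le\eta^2+2(1+L)\eta\|w\|+4s\varepsilon .
$$

For $x_1=x_2$ this forces $\operatorname{diam}\Pi_f(x_1,\varepsilon)\to0$, so $\Pi_f(x_1)$ is a singleton as before. For $\varepsilon=0$ it gives $c\|w\|\le(3+2L)\eta$ when $\|w\|>\eta$. The same bound is trivial when $\|w\|\le\eta$, since $c\le1$. Now let $\theta'\downarrow\theta$. ∎

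For $0<L<1$, single valuedness fails if $(1-L^2)^{3/2}$ is replaced by any larger number. To see this, we modify the example at the end of [9]. Let

$$
p(\tau):=\sqrt{1+\tau^2},\qquad 0<a<b:=L/\sqrt{1-L^2}.
$$

Let $g$ equal $p$ on $[a,b]$, and extend it to $\mathbb R$ by the tangent lines of $p$ at $a$ and $b$. Then $0\le g'\le p'(b)=L$, and $g'$ is Lipschitz with constant $\gamma:=p''(a)=(1+a^2)^{-3/2}$.

On $X=\mathbb R^2$ define $f(0,\tau):=-g(\tau)$, and $f:=+\infty$ off the vertical axis. This function is lsc and satisfies (2.1). At $x=(1,0)$ the function to be minimized is $p-g$, which is nonnegative and vanishes exactly on $[a,b]$. Hence $\Pi_f(x)=\{0\}\times[a,b]$, while

$$
\gamma\,d(x)=(1+a^2)^{-3/2}\longrightarrow(1-L^2)^{3/2}\qquad\text{as }a\uparrow b .
$$

## 5. Nonemptiness and the conjugate formula in Banach spaces

We finish with Theorems 3.5 and 4.4 of [9]. The ideas in this section are those of [3, 9]. Normalizing the displacement $x-y$ lets the two proofs share their steps and removes the reflexivity assumption from the first theorem.

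We return to the setting of section 1, drop (2.1), and assume that $T_f$ is finite, as it is under the standing assumptions of [9]. We write $\psi_C$ for the indicator function of a set $C$, $\varphi^*(y^*):=\sup_y(\langle y^*,y\rangle-\varphi(y))$ for the conjugate of $\varphi$, and $\sigma_G:=\psi_G^*$. Fix $x\notin\operatorname{cl}(\operatorname{dom}f)$ and a Fréchet subgradient $x^*$ of $T_f$ at $x$, so that

$$
T_f(x+h)\ge T_f(x)+\langle x^*,h\rangle-o(\|h\|). \tag{5.1}
$$

**Lemma 5.1.** *One has $\sigma_G(x^*)=1$. If $y_k\in\operatorname{dom}f$, $r_k:=\rho_G(x-y_k)$, and $f(y_k)+r_k\to T_f(x)$, then $u_k:=(x-y_k)/r_k\in G$ satisfies $\langle x^*,u_k\rangle\to1$.*

*Proof.* For $u\in G$ and $t>0$ we have $T_f(x+tu)\le T_f(x)+t$, so (5.1) gives $\sigma_G(x^*)\le1$. Since $G$ is bounded and $x\notin\operatorname{cl}(\operatorname{dom}f)$, we have $\inf_kr_k>0$. For $0<t<\inf_kr_k$, the bound $T_f(x-tu_k)\le f(y_k)+r_k-t$ and (5.1) yield

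$$
t\big(1-\langle x^*,u_k\rangle\big)\le f(y_k)+r_k-T_f(x)+o(t),
$$

with $o(t)$ independent of $k$. Let $k\to\infty$, divide by $t$, and let $t\downarrow0$. This gives $\liminf_k\langle x^*,u_k\rangle\ge1$, and both claims follow. ∎

The next lemma is classical; see Asplund and Rockafellar [1] and [9, Lemma 4.3].

**Lemma 5.2.** *Let $\varphi$ be proper and lsc, and let $\varphi^*$ have Fréchet derivative $\zeta\in X^{**}$ at $x^*$. Then $\zeta\in X$, every minimizing sequence of $\varphi-x^*$ converges to $\zeta$, and $\zeta$ is the only minimizer.*

*Proof.* The function $\delta:=\varphi-x^*+\varphi^*(x^*)$ has infimum $0$. For $y\in\operatorname{dom}\varphi$, $\|\xi\|_*\le1$, and small $t>0$,

$$
t\langle\xi,y\rangle-\delta(y)\le\varphi^*(x^*+t\xi)-\varphi^*(x^*)\le t\langle\zeta,\xi\rangle+o(t).
$$

Thus $t\|y-\zeta\|\le\delta(y)+o(t)$, with $o(t)$ independent of $y$. So $\delta(y_k)\to0$ implies $y_k\to\zeta$. Completeness gives $\zeta\in X$, lower semicontinuity gives $\delta(\zeta)=0$, and constant sequences give uniqueness. ∎

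**Theorem 5.3.** *Let $x\notin\operatorname{cl}(\operatorname{dom}f)$ and let $x^*$ satisfy* (5.1). *Put $F:=\{u\in G:\langle x^*,u\rangle=\sigma_G(x^*)\}$ and $K:=\bigcup_{\lambda\ge0}\lambda F$.*

(a) *If $f$ is bounded from below and $\sigma_G$ is Fréchet differentiable at $x^*$, then $\Pi_f(x)\ne\emptyset$.*

(b) *If $\inf_y\big(f(y)+\rho_F(x-y)\big)=T_f(x)$ and $(f+\psi_{x-K})^*$ has Fréchet derivative $\zeta$ at $x^*$, then $\zeta\in X$ and $\Pi_f(x)=\{\zeta\}$.*

*Proof.* (a) Take $y_k,r_k,u_k$ as in Lemma 5.1. Then $(u_k)$ is a minimizing sequence of $\psi_G-x^*$, so it converges by Lemma 5.2. Since $f$ is bounded from below, $(r_k)$ is bounded. A subsequence of $y_k=x-r_ku_k$ therefore converges, and its limit lies in $\Pi_f(x)$ by lower semicontinuity.

(b) The set $F$ is closed and bounded, and it is nonempty because the infimum is finite. By Lemma 5.1, $x^*=1$ on $F$ and $x^*\le\rho_G$ on $X$. Hence $K$ is closed, $\rho_F=\rho_G=x^*$ on $K$, and $\rho_F=+\infty$ off $K$. With $\varphi:=f+\psi_{x-K}$ we thus have

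$$
\varphi(y)+\langle x^*,x-y\rangle=f(y)+\rho_F(x-y)=f(y)+\rho_G(x-y)+\psi_{x-K}(y).
$$

By assumption this function has infimum $T_f(x)$. So $\varphi$ is proper and lsc, and $\operatorname{Argmin}(\varphi-x^*)=\Pi_f(x)\cap(x-K)$. Lemma 5.1, applied to constant sequences, shows that $\Pi_f(x)\subset x-K$. Lemma 5.2 now gives the result. ∎
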